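# NEWTON'S METHOD FOR SMOOTH FIXED POINT PROBLEMS AND THE CONVEXITY OF THE NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast $\|x-Tx\|$ can be reduced by evaluating $T$ and $T'$, when $T$ is a nonexpansive operator of a Banach space with a fixed point and a Lipschitz derivative. If the modulus of convexity has power type $q$, a stabilized Newton method reaches a residual $O(N^{-2-1/q})$ in $O(N\log\log N)$ steps, independently of the dimension. In $\ell_q$ and $L_q$, $2\le q<\infty$, no deterministic algorithm has a better exponent. The best deterministic exponent exceeds $2$ in every uniformly convex space, and equals $2$ in every space that is not superreflexive. Hence a space is superreflexive if and only if this exponent exceeds $2$ for some equivalent norm. Corresponding results are proved for contractions and for higher derivatives.

## 1. INTRODUCTION

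Discounted control problems and differential games lead to equations $x=Tx$, where $T$ is a contraction whose factor $1-\rho$ is close to $1$. Picard's method then takes about $1/\rho$ iterations to halve the error. González and Tidball [6] stabilized Newton's method so that it converges from every point, and eventually quadratically when $T'$ is Lipschitz. Their theorem does not count the steps that precede the quadratic phase. That count decides whether the method is fast.

For the Euclidean norm the count is now known up to logarithms. Following Monteiro and Svaiter [13], the papers [12], [15], [16] arrived at the optimal rate $k^{-5/2}$ for $k$ second-order steps on monotone problems. But an operator that contracts one norm by a factor close to $1$ need not contract any other, so these results do not transfer to other norms. In $\ell_p^n$ there are algorithms whose cost is polynomial in $n$ and $\log(1/\varepsilon)$ (see [4], [17]). Here we seek bounds that do not depend on the dimension.

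With values of $T$ alone, Halpern's iteration [8] has residual $O(1/k)$ whatever the norm (see [3]). We show that once derivatives are available, the best rate depends on the convexity of the norm. Suppose that $T^{(m)}$ is Lipschitz and that each evaluation returns the derivatives up to order $m$; Newton's case is $m=1$. Let $e_m(X)$ be the best exponent that deterministic algorithms achieve in the space $X$. We prove the following.

| Space $X$ | Exponent |
|---|---|
| modulus of convexity of power type $q$ | $e_m(X)\ge m+1+m/q$ |
| $\ell_q$, $L_q[0,1]$, Schatten class $S_q$, $2\le q<\infty$ | $e_m(X)= m+1+m/q$ |
| uniformly convex, with any modulus | $e_m(X)>m+1$ |
| not superreflexive (such as $\ell_1$, $\ell_\infty$, $C[0,1]$) | $e_m(X)=m+1$ |

Several ideas come from earlier work.

- The anchor is Halpern's. It alone gives the exponent $m+1$ in every norm, a bound which we include only for comparison.
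- In the Euclidean case, extrapolated anchored proximal steps appear in [12], and [15] uses the second differences of a Halpern orbit to obtain warm starts.
- The inequality that replaces the inner product here is a quantitative form of the strong nonexpansiveness of resolvents, due to Bruck and Reich [2].
- The lower bounds use resisting oracles [14], as [7] does for convex minimization in $\ell_q$. Outside superreflexive spaces they rest on James's sequences [10].

## 2. PROBLEM DESCRIPTION

### 2.1 Elements of the Problem.

Let $X$ be a real Banach space, $m\ge1$ an integer, and $L,D>0$. After a translation, the starting point is $0$. The class $\mathcal T(L,D)$ consists of the $m$ times Fréchet differentiable operators $T:X\to X$ that satisfy

$$\|Tx-Tx'\|\le\|x-x'\|,\qquad \|T^{(m)}(x)-T^{(m)}(x')\|\le L\|x-x'\|, \tag{1}$$

and have a fixed point $\bar x$ with $\|\bar x\|\le D$. We write $F=I-T$.

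A *call* at $x$ returns $Tx,T'(x),\dots,T^{(m)}(x)$. Algorithms are deterministic, they know the norm and the parameters of the class, and their cost is the number of calls.

**Problem P:**

$$\boxed{\text{Given } T\in\mathcal T(L,D),\text{ make } \|F(x)\| \text{ as small as possible with } k \text{ calls.}}$$

**Definition 1.** The exponent $e_m(X)$ is the supremum of the numbers $\alpha$ with the following property. There is a constant $C$ such that, for all $L,D$ and $k\ge1$, some algorithm with $k$ calls guarantees $\|F(x)\|\le CLD^{m+1}k^{-\alpha}$ on $\mathcal T(L,D)$.

### 2.2 Convexity of the Norm.

The modulus of convexity is the nondecreasing function

$$\omega(t)=\inf\Big\{1-\Big\|\frac{a+a'}2\Big\| : \|a\|,\|a'\|\le1,\ \|a-a'\|\ge t\Big\},\qquad 0\le t\le 2.$$

The space is *uniformly convex* if $\omega(t)>0$ for $t>0$. It has *power type* $q\in[2,\infty)$ if $\omega(t)\ge(t/\kappa)^q$ for some $\kappa$. By convention every space has power type $q=\infty$.

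For $1<p<\infty$, the spaces $\ell_p$, $L_p$, $S_p$ and their subspaces have power type $\max(p,2)$, with $\kappa$ depending only on $p$ (see [1]).

### 2.3 The Resolvent.

For $t\ge0$, (1) gives

$$\|x-x'+t(Fx-Fx')\|\ge(1+t)\|x-x'\|-t\|Tx-Tx'\|\ge\|x-x'\|. \tag{2}$$

Fix $\lambda>0$. The equation $x+F(x)/\lambda=u$ is the fixed point equation of the contraction $x\mapsto(Tx+\lambda u)/(1+\lambda)$, so it has a unique solution $Ju$. By (2), $J$ is nonexpansive. Also $J\bar x=\bar x$, and therefore

$$\|J0-\bar x\|\le D,\qquad \|J0\|\le2D. \tag{3}$$

We call $x$ *$\eta$-accurate for $u$* if $\|x+F(x)/\lambda-u\|\le\eta$. In that case $\|x-Ju\|\le\eta$.

## 3. AN ABSTRACT ALGORITHM AND ITS CONVERGENCE

### 3.0 Preliminary Discussion.

Iterating $J$ is faster when $\lambda$ is small, but Newton's method then computes $Ju$ only from a very good guess. Knowing $Ju$, we guess that $Ju'$ is $Ju+u'-u$. In a uniformly convex space this guess can be poor only if $J$ shortens the segment $[u,u']$. Each shortening reduces the later steps of the iteration, so poor guesses are rare.

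### 3.1 The Loss of Length.

Define

$$\Delta(u,u')=\|u'-u\|-\|Ju'-Ju\|\ge0,\qquad b(u,u')=(u'-u)-(Ju'-Ju).$$

**Lemma 3.1:** *Let $d=\|u'-u\|>0$.*

*(a) $\|b(u,u')\|\le2d$ and $\Delta(u,u')\ge d\,\omega(\|b(u,u')\|/d)$.*

*(b) If $[u,u']$ is divided into consecutive segments, the sum of their losses $\Delta$ is at most $\Delta(u,u')$.*

**Proof.** Put $a=Ju'-Ju$ and $b=b(u,u')$. Both $a$ and $a+b$ have norm at most $d$, so $\|b\|\le 2d$. Since $b=(F(Ju')-F(Ju))/\lambda$, inequality (2) and the definition of $\omega$ give

$$\|a\|\le\|a+b/2\|\le d\,\big(1-\omega(\|b\|/d)\big).$$

This proves (a). For (b), the lengths of the pieces add up to $d$, while the distances between the images of their endpoints add up to at least $\|a\|$. ∎

### 3.2 Abstract Algorithm.

The parameters are $\lambda>0$, an integer $N\ge1$ and a radius $r$. We set

$$\delta=\frac DN,\qquad \eta=\frac{\delta}{4N},\qquad A=3+20\cdot4^m,\qquad n=\lceil N\ln A\rceil,$$

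and require $\delta/N\le r\le\delta$. In particular $\eta\le r/4$.

A *corrector* is a procedure which receives points $z,u$ and either returns an $\eta$-accurate point for $u$ or reports failure. It may fail only if $\|z-Ju\|>r/2$.

**Procedure Move$(x,u,u')$**, where $x$ is $\eta$-accurate for $u$

Step 1: Apply the corrector to $z=x+u'-u$ and $u'$. If it succeeds, return its result.

Step 2: Otherwise set $w=(u+u')/2$ and $x'=\text{Move}(x,u,w)$, and return $\text{Move}(x',w,u')$.

**Algorithm Aa**, with input $x_0$

Step 1: Set $u_0=x_0+F(x_0)/\lambda$.

Step 2: For $\nu=0,\dots,n-1$, set $u_{\nu+1}=(1-1/N)x_\nu$ and $x_{\nu+1}=\text{Move}(x_\nu,u_\nu,u_{\nu+1})$.

Step 3: Return $x_n$.

**Theorem 3.1:** *Let $T\in\mathcal T(L,D)$ and suppose that*

$$\|x_0-\bar x\|\le2D,\qquad\|F(x_0)\|\le(A-3)\lambda\delta. \tag{4}$$

*Then Aa terminates, and*

$$\|x_n-\bar x\|\le2D,\qquad\|F(x_n)\|\le5\lambda\delta. \tag{5}$$

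*It applies the corrector $n+2B$ times, where the number $B$ of failures satisfies:*

*(i) $B\le16An\delta/r$ in every space;*

*(ii) $B\le4(4\kappa A\delta/r)^q$ if $X$ has power type $q<\infty$;*

*(iii) $B$ is bounded in terms of $r/\delta$, $m$ and $\omega$ alone if $X$ is uniformly convex.*

**Proof.** If the corrector fails on a segment $[u,u']$, then

$$\|b(u,u')\|\ge\|z-Ju'\|-\|x-Ju\|>r/4,\qquad\text{and hence}\qquad\|u'-u\|>r/8. \tag{6}$$

So Move terminates. Each failure causes two more applications of the corrector, which gives the count $n+2B$.

Every $x_\nu$ is $\eta$-accurate for $u_\nu$. By induction,

$$\|x_{\nu+1}-\bar x\|\le\|u_{\nu+1}-\bar x\|+\eta\le(1-1/N)\,2D+D/N+\eta\le2D.$$

In particular $\|x_\nu\|\le3D$.

Put $u_{n+1}=(1-1/N)x_n$, $d_\nu=\|u_{\nu+1}-u_\nu\|$ and $\Delta_\nu=\Delta(u_\nu,u_{\nu+1})$. By (4), $d_0\le A\delta$. Moreover,

$$d_{\nu+1}=(1-1/N)\|x_{\nu+1}-x_\nu\|\le(1-1/N)(d_\nu-\Delta_\nu+2\eta).$$

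Since $2\eta N=\delta/2$ and $(1-1/N)^n\le1/A$, this recurrence gives

$$d_\nu\le A\delta,\qquad d_n\le\tfrac32\delta,\qquad\sum_{\nu<n}\Delta_\nu\le d_0+2n\eta\le2A\delta. \tag{7}$$

Now (5) follows, because

$$\|F(x_n)\|/\lambda\le\eta+\|u_n-x_n\|\le\eta+d_n+\|x_n\|/N\le5\delta.$$

It remains to count failures. A failure at recursion depth $j\ge0$ occurs on a segment of length $\ell$ with $r/8<\ell\le2^{-j}A\delta$. Thus $2^j<8A\delta/r$. For each $\nu$ there are at most $2^j$ segments at depth $j$, and (i) follows.

For fixed $\nu$, the segments at a given depth do not overlap. By Lemma 3.1(b) and (7), the losses of all failures at depth $j$ therefore add up to at most $2A\delta$. By (6) and Lemma 3.1(a), each of these losses is at least $\ell\,\omega(r/(4\ell))$.

In case (ii) each loss is at least $(r/(4\kappa))^q(2^{-j}A\delta)^{1-q}$. So depth $j$ has at most $2(4\kappa A\delta/r)^q\,2^{-j(q-1)}$ failures. Summing over $j$ gives (ii).

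In case (iii) each loss is at least $(r/8)\,\omega(r/(4A\delta))$, and at most $1+\log_2(8A\delta/r)$ depths occur. ∎

### 3.3 Practical Algorithm.

#### 3.3.1 *The Newton step.*

Let $G(x)=F(x)+\mu(x-u)$ with $\mu\ge0$. Assume that $G$ is a bijection satisfying

$$\|Gx-Gx'\|\ge\lambda\|x-x'\|,$$

and let $x^*$ be its zero. This holds when $\mu=\lambda$, by Section 2.3. It also holds when $\mu=0$, $\lambda=\rho$ and $T$ is a $(1-\rho)$-contraction.

Let $G_z$ be the Taylor polynomial of degree $m$ of $G$ at $z$. The *step of radius $r$ from $z$* returns a zero $z^+$ of $G_z$ in the closed ball $B(z,r)$, and fails if there is none. It costs one call.

For $m=1$ this is the Newton step $z^+=z-G'(z)^{-1}G(z)$, rejected when it is longer than $r$. For $m\ge2$ it requires solving a polynomial equation, and we do not count that work.

**Lemma 3.2:** *Let $4Lr^m\le\lambda$. The step succeeds if $\|z-x^*\|\le r/2$. After any successful step, all further steps succeed, and after $\ell\ge0$ further steps the current point satisfies*

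$$\|G(x)\|\le\lambda r\,8^{-2^\ell}.$$

**Proof.** Put $R=G-G_z$. On $B(z,r)$, Taylor's formula gives

$$\|R(x)\|\le\frac{\lambda\|x-z\|^2}{8r},\qquad\|R'(x)\|\le\frac\lambda4 .$$

The zeros of $G_z$ are the fixed points of $G^{-1}\circ R$. This map is $\frac14$-Lipschitz on $B(z,r)$ and sends that ball into $B(x^*,r/8)$. So it has a fixed point in $B(z,r)$ when $\|z-x^*\|\le r/2$.

After any successful step, $\|G(z^+)\|=\|R(z^+)\|\le\lambda r/8$. Hence $\|z^+-x^*\|\le r/8$, and the next step succeeds. Also $\|z^+-x^*\|\le\|z^+-z\|/8$, so

$$\|z^+-z\|\le\tfrac87\|z-x^*\|\le\tfrac87\|G(z)\|/\lambda .$$

Substituting in the bound for $R$, we obtain $\|G(z^+)\|/(\lambda r)\le\big(\|G(z)\|/(\lambda r)\big)^2$. ∎

Since $\eta/r\ge1/(4N)$, these steps provide a corrector with $O(\log\log 16N)$ calls whenever $4Lr^m\le\lambda$.

#### 3.3.2 *Algorithm A1.*

Let $X$ have power type $q\in[2,\infty]$.

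**Algorithm A1**

Step 0: Put $\lambda_*=4L(4D)^m$. Let $x$ be the result of one step of radius $4D$ from $0$, for $G=F+\lambda_*I$. Set $N=1$.

Step 1: Set $r=DN^{-1-1/q}$ and $\lambda=4Lr^m$. Run Aa from $x$ with the corrector of Section 3.3.1, and replace $x$ by the result.

Step 2: Double $N$ and go to Step 1.

Step 0 succeeds by (3) and Lemma 3.2, and it gives $\|G(x)\|\le\lambda_*D/2$. Its result is thus within $D/2$ of the zero of $G$, and satisfies

$$\|x-\bar x\|\le\tfrac32D,\qquad\|F(x)\|\le3\lambda_*D=12\cdot4^mLD^{m+1}. \tag{8}$$

## 4. SPECIAL CASES

### 4.1 Norms of Power Type.

From now on,

$$\alpha=m+1+m/q .$$

In Theorems 4.1 and 4.2, the implied constants depend only on $m$, $q$ and $\kappa$.

**Theorem 4.1:** *Let $X$ have power type $q\in[2,\infty]$ and let $T\in\mathcal T(L,D)$. When A1 completes the stage with parameter $N$, it has made $O(N\log\log16N)$ calls, and*

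$$\|x-Tx\|\le20\,LD^{m+1}N^{-\alpha}.$$

*In particular $e_m(X)\ge\alpha$.*

**Proof.** At stage $N$ we have $\lambda\delta=4LD^{m+1}N^{-\alpha}$. Condition (4) holds for $N=1$ by (8). It passes from each stage to the next by (5), since $5\cdot2^\alpha\le20\cdot4^m=A-3$. The residual bound is (5).

If $q<\infty$, then $(\delta/r)^q=N$ and we use Theorem 3.1(ii). If $q=\infty$, then $r=\delta$ and we use (i). In both cases the stage applies the corrector $O(N)$ times. Summing over the stages completes the proof. ∎

### 4.2 Contractions. The Onset of Quadratic Convergence.

**Theorem 4.2:** *Under the hypotheses of Theorem 4.1, let $T$ also be a $(1-\rho)$-contraction, with $\rho$ known. Put $\Lambda=LD^m/\rho$ and $r_*=(\rho/(4L))^{1/m}$. Restarts of A1 find a point within $r_*/2$ of $\bar x$ in*

$$O\big(\Lambda^{1/\alpha}\log\log(16+\Lambda)\big)$$

*calls. A further $\ell+1$ calls reduce the error to $r_*8^{-2^\ell}$.*

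**Proof.** We have $\|x-\bar x\|\le\|F(x)\|/\rho$. By Theorem 4.1, the distance bound $D$ is therefore halved once $N\ge(40\Lambda)^{1/\alpha}$. Move the origin to the new point, and repeat while the bound exceeds $r_*/2$.

The successive values of $\Lambda$ decrease geometrically and stay above $2^{-m-2}$, so their costs add up to the stated amount. Then apply Lemma 3.2 with $G=F$, $\lambda=\rho$ and $r=r_*$. ∎

For $m=1$, this is about $(LD/\rho)^{q/(2q+1)}$ Newton steps, each solving one linear system.

### 4.3 Arbitrary Uniformly Convex Norms.

A modulus of convexity may vanish faster than every power. Even so, using Aa recursively as its own corrector improves the exponent.

**Theorem 4.3:** *If $X$ is uniformly convex, then $e_m(X)>m+1$.*

**Proof.** Let $h(\Lambda)$ be the least number of calls that suffices to guarantee $\|F(x)\|\le\rho D/2$ for the $(1-\rho)$-contractions in $\mathcal T(L,D)$, whenever $LD^m\le\Lambda\rho$. This function is nondecreasing, and it is finite by Theorem 4.1.

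*A corrector.* The operator $(F+\lambda(I-u))/(1+\lambda)$ equals $I-\tilde T$, where $\tilde T$ is a contraction with parameters $\tilde\rho=\lambda/(1+\lambda)$ and $\tilde L=L/(1+\lambda)$. Consequently:

$$\text{from a point within } R \text{ of } Ju,\ \ h(LR^m/\lambda)\text{ calls give an } R/2\text{-accurate point for } u. \tag{9}$$

Apply (9) successively with $R=2^{-i}r/2$, for $0\le i<i_0=\lceil\log_24N\rceil$, stopping each run after its allotted calls. Then test $\eta$-accuracy with one more call. This is a corrector.

*A recurrence.* Take $r=\varepsilon\delta$, where $\varepsilon\in(0,1]$ will be fixed below. By Theorem 3.1(iii), if $N\ge1/\varepsilon$ is large enough in terms of $\varepsilon$, then Aa applies the corrector at most $c_1N$ times, where $c_1=\ln A+2$.

Consider a contraction with $LD^m\le\Lambda\rho$ and $\Lambda\ge1$. Perform Step 0 of A1. Then run Aa, always with this same $N$, for

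$$\lambda=2^jN\rho/10,\qquad j=j_0,j_0-1,\dots,0,\qquad j_0=\lceil\log_26\Lambda\rceil .$$

Condition (4) holds at the start by (8), and afterwards by (5). The final residual is at most $\rho D/2$. With $\sigma=5\varepsilon^mN^{-m-1}$, counting calls gives

$$h(\Lambda)\le1+\sum_{j=0}^{j_0}\Big[1+c_1N\Big(1+\sum_{i<i_0}h(2^{-i-j}\sigma\Lambda)\Big)\Big]. \tag{10}$$

*Its solution.* Put $Q(\gamma)=c_1N\sigma^\gamma(1-2^{-\gamma})^{-2}$. The value $Q(1/(m+1))$ does not depend on $N$, and it tends to $0$ with $\varepsilon$. Fix $\varepsilon$ so that this value is at most $1/4$; this forces $\sigma<1$. Next fix $N$ as above. By continuity, there is $0<\gamma<1/(m+1)$ with $Q(\gamma)\le1/2$.

Suppose that $h(t)\le C(1+t^\gamma)$ for $t\le\sigma\Lambda$, with $C\ge1$. Then (10) gives

$$h(\Lambda)\le\tfrac12C\Lambda^\gamma+c_2C\ln(2\Lambda),$$

where $c_2$ is independent of $C$ and $\Lambda$. The right side is at most $C\Lambda^\gamma$ once $\Lambda\ge\Lambda_0$, where $\Lambda_0\ge 1$ is independent of $C$. Take $C=\max(1,h(\Lambda_0))$. Induction over the intervals $(0,\Lambda_0\sigma^{-i}]$ shows that $h(\Lambda)\le C(1+\Lambda^\gamma)$ for all $\Lambda$.

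*Nonexpansive operators.* For any $T\in\mathcal T(L,D)$, apply (9) from the origin with $u=0$ and $R=2D$, as (3) allows. The result satisfies $\|x\|\le3D$ and $\|F(x)\|\le4\lambda D$. Choosing $\lambda=L(2D)^mk^{-1/\gamma}$, we obtain a residual $O(LD^{m+1}k^{-1/\gamma})$ with $O(k)$ calls. Bounded numbers of calls are covered by (8). Hence $e_m(X)\ge1/\gamma>m+1$. ∎

## 5. NEGATIVE EXAMPLES

### 5.1 A Common Reduction.

The *points* of an algorithm are those at which it makes calls, followed by its answer. In this section a call may reveal the whole germ of the operator at the point.

**Definition 2.** The space $X$ is *$(k,\Theta)$-resistant* if, for every $R>0$ and every algorithm, there is a nonexpansive $C^\infty$ operator $S$ such that:

- $S$ has a fixed point of norm at most $R$, and $\|S^{(m+1)}\|\le(\Theta/R)^m$ everywhere;
- every $z$ with $\|z-Sz\|\le R/(20k)$ lies at distance at least $R/8$ from each of the first $k$ points that the algorithm produces on $S$.

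The scaling $S\mapsto tS(\cdot/t)$ shows that it suffices to verify this for one value of $R$.

**Lemma 5.1:** *Let $X$ be $(k,\Theta)$-resistant, and put $\mu=\min\{1,L(D/(2\Theta))^m\}$. For every algorithm:*

*(a) there is $T\in\mathcal T(L,D)$ on which its first $k$ points have residual greater than $\mu D/(40k)$;*

*(b) if $0<\rho\le\mu/(80k)$, there is a $(1-\rho)$-contraction in $\mathcal T(L,D)$ on which its first $k$ points lie at distance at least $D/16$ from the fixed point.*

**Proof.** Take $R=D/2$ and $T=(1-\mu)I+\mu S$. Calls to $T$ or to $(1-\rho)T$ can be simulated by calls to $S$, so we choose $S$ against the simulating algorithm. Then $T\in\mathcal T(L,D)$ and $I-T=\mu(I-S)$, which gives (a).

For (b), use $(1-\rho)T$. Its fixed point is $z=J0$, where $J$ is the resolvent of $T$ with $\lambda=\rho/(1-\rho)$. As in (3), $\|z\|\le2R=D$. Finally,

$$\|z-Sz\|=\frac{\rho\|z\|}{(1-\rho)\mu}\le\frac{4\rho R}{\mu}\le\frac R{20k}.\qquad∎$$

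For both constructions, fix a nondecreasing $C^\infty$ function $H$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$\psi(t)=\int_{-\infty}^{t-1}H,\qquad\chi(t)=\int_{t-1}^{t}H .$$

Then $\psi$ is $1$-Lipschitz, it vanishes on $(-\infty,1]$, and $\max(t-2,0)\le\psi(t)\le\max(t,0)$.

### 5.2 The Spaces $\ell_q$.

**Theorem 5.1:** *Let $1\le q\le\infty$ and $\alpha=m+1+m/q$. Suppose that $X$ contains an isometric copy of $\ell_q^{\,2k(k+1)}$ which is the range of a linear projection of norm one. For every algorithm there is $T\in\mathcal T(L,D)$ on which its first $k$ points satisfy*

$$\|x-Tx\|\ge c\,\min\{D/k,\ LD^{m+1}k^{-\alpha}\}.$$

*If $k\le c\min\{1/\rho,\ (LD^m/\rho)^{1/\alpha}\}$, there is also a $(1-\rho)$-contraction in $\mathcal T(L,D)$ on which its first $k$ points have error at least $D/16$. The constant $c>0$ depends only on $m$.*

**Proof.** By Lemma 5.1, it suffices to show that $X$ is $(k,Ck^{1+1/q})$-resistant, with $C$ depending only on $m$. Put $M=2k$ and $R=4M^{1+1/q}$, and divide the coordinates into $M$ blocks of size $k+1$.

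For each $i$ we shall choose a norm-one functional $f_i$ on block $i$, and a unit vector $v_i$ in that block with $f_i(v_i)=1$. Extend $f_i$ to $X$ by the projections. Then $f_i(v_j)=0$ for $i\ne j$, and

$$\|(f_i(x))_i\|_q\le\|x\|,\qquad\Big\|\sum_i c_iv_i\Big\|=\|(c_i)_i\|_q .$$

Define

$$Sx=4Mv_1+\sum_{i=1}^{M-1}\psi(f_i(x))\,v_{i+1}.$$

When the $t$-th point arrives, $t\le k$, choose $f_t$ vanishing on the first $t$ points, and then choose $v_t$. This is possible because the block has dimension $k+1$. Choose the remaining functionals to vanish on all $k$ points. Near the $t$-th point, every term with $i\ge t$ is zero. So the germ of $S$ there depends only on choices already made, and the construction is consistent.

The operator $S$ is nonexpansive, and $\|S^{(m+1)}\|\le\sup|\psi^{(m+1)}|$. It fixes $\sum y_iv_i$, where $y_1=4M$ and $y_{i+1}=\psi(y_i)\in[0,4M]$. This point has norm at most $R$.

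Let $e=z-Sz$ satisfy $\|e\|\le R/(20k)\le M^{1/q}$. Hölder's inequality gives $\sum_i|f_i(e)|\le M$. We have

$$f_1(z)=4M+f_1(e),\qquad f_{i+1}(z)\ge f_i(z)-2+f_{i+1}(e),$$

so $f_i(z)\ge M$ for every $i$. The functionals $f_k,\dots,f_M$ vanish on all $k$ points. Hence $z$ is at distance at least $Mk^{1/q}\ge R/8$ from each of them. ∎

The terms $D/k$ and $1/\rho$ are attained, up to constants, by the iterations of Halpern and Picard. They correspond to large $LD^m$, where derivatives do not help, in agreement with the Euclidean results of [11] and [12].

### 5.3 Spaces that are not Superreflexive.

Here projections may be unavailable, so we use an operator whose range is a curve. The following lemma is proved in the Appendix.

**Lemma 5.2:** *Suppose that $X$ is not superreflexive, and fix $0<\theta<1$ and integers $M,d\ge 1$. Let subspaces $E_1,\dots,E_M$ of dimension at most $d$ be presented one at a time, possibly depending on our earlier replies. We can reply to each $E_j$ with $f_j\in X^*$ and $v_j\in X$, both of norm at most one, so that*

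$$f_j|_{E_j}=0,\qquad f_j(v_i)\ge\theta\quad\text{for all } i\ge j .$$

**Theorem 5.2:** *Suppose that $X$ is not superreflexive. For every $k$ and every algorithm there is $T\in\mathcal T(L,D)$ on which its first $k$ points satisfy*

$$\|x-Tx\|\ge c\,\min\Big\{\frac Dk,\ \frac{LD^{m+1}}{k^{m+1}(\ln20k)^m}\Big\},$$

*where $c>0$ depends only on $m$.*

**Proof.** We show that $X$ is $(k,Ck\ln20k)$-resistant. Put $M=R=20k$, $P=\ln M$ and $\theta=1-1/M$.

Use Lemma 5.2 with $d=k+M$. When the $t$-th point arrives, choose the pairs with indices $8t-7,\dots,8t$. Choose the remaining pairs after the $k$-th point. Each time, let $E_j$ be spanned by $v_1,\dots,v_{j-1}$ and the points received so far. Define

$$\Gamma(s)=\sum_{i=1}^M\chi(s-i)\,v_i,\qquad\varphi(x)=-\frac1P\ln\sum_{j=1}^Me^{-P\,(j+\psi(f_j(x)))},\qquad Sx=\Gamma(\varphi(x)+7).$$

The choice of $P$ gives

$$\min_j\,[\,j+\psi(f_j(x))\,]-1\le\varphi(x)\le\min_j\,[\,j+\psi(f_j(x))\,]. \tag{11}$$

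*Consistency.* Near the $t$-th point, $\psi(f_j(x))=0$ for all $j\ge8t-7$. There $\varphi$ depends only on earlier functionals, and $\varphi+7\le8t$ by (11). Only the vectors $v_i$ with $i<8t$ occur in $S$. So the germ of $S$ is determined by choices already made.

*Regularity.* The derivative of $\varphi$ is a convex combination of functionals of norm at most one. Also $\chi'\ge0$, and $\sum_i\chi'(s-i)=H(s-1)-H(s-M-1)\le1$. Hence $\varphi$, $\Gamma$ and $S$ are $1$-Lipschitz.

The derivatives of $a\mapsto\ln\sum_j e^{a_j}$ are joint cumulants of the directions of differentiation. For the maximum norm they are therefore bounded independently of $M$. This gives $\|\varphi^{(i)}\|\le C_iP^{i-1}$ for $i\ge1$. At most two terms of $\Gamma'$ are nonzero at any $s$, so $\|\Gamma^{(i)}\|\le C_i$ for $i\ge1$. By the chain rule, $\|S^{(m+1)}\|\le CP^m$.

The function $s\mapsto\varphi(\Gamma(s))+7$ is continuous and bounded, so it has a fixed point $\bar s$. Then $\Gamma(\bar s)$ is a fixed point of $S$ of norm at most $M=R$.

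*Distance.* We have $f_j(v_i)=0$ for $i<j$, and $0\le\chi\le1$. Therefore

$$f_j(\Gamma(s))\ge\theta\sum_{i=j}^M\chi(s-i)\ge\int_{s-M-1}^{s-j}H-1\ge\min(s,M)-j-2 .$$

Let $\|z-Sz\|\le R/(20k)=1$ and put $s=\varphi(z)+7$. Then $f_j(z)\ge\min(s,M)-j-3$ for every $j$. By (11), $\varphi(z)\ge\min(s,M)-6$. This says $s\ge\min(s,M)+1$, so $s>M$. It follows that

$$f_{8k}(z)\ge12k-3\ge R/8 .$$

Since $f_{8k}$ vanishes on all $k$ points, the required distance follows. Lemma 5.1(a) completes the proof. ∎

### 5.4 The Value of the Exponent.

**Theorem 5.3:** *Let $m\ge1$.*

*(a) If $X$ is $\ell_q$, $L_q[0,1]$ or $S_q$, with $2\le q<\infty$, then $e_m(X)=m+1+m/q$.*

*(b) If $X$ is not superreflexive, then $e_m(X)=m+1$.*

*(c) $X$ is superreflexive if and only if it has an equivalent norm for which $e_m>m+1$.*

**Proof.** The spaces in (a) contain every $\ell_q^n$ isometrically as the range of a norm-one projection: use coordinates, a conditional expectation, or the diagonal, respectively. Apply Theorems 4.1 and 5.1.

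Part (b) follows from Theorem 4.1 with $q=\infty$ and Theorem 5.2.

For (c), Enflo's theorem [5] states that every superreflexive space has an equivalent uniformly convex norm, and Theorem 4.3 applies to that norm. Conversely, superreflexivity is unchanged by equivalent renorming, so (b) applies to every equivalent norm on a space that lacks it. ∎

## CONCLUSIONS

For nonexpansive operators with a fixed point and a Lipschitz derivative, and for deterministic algorithms, we have shown:

- Newton steps with extrapolation and step halving attain the exponent $2+1/q$ in spaces of power type $q$. In $\ell_q$, $2\le q<\infty$, their number is optimal up to a doubly logarithmic factor as the accuracy increases.
- For contractions in those spaces, the quadratic phase is reached after $(LD/\rho)^{q/(2q+1)}$ steps, up to the same kind of factor.
- Every uniformly convex norm permits an exponent above $2$. No space that fails to be superreflexive does.

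Two cases remain open. For $\ell_p$ with $1<p<2$ we obtain only $5/2\le e_1\le2+1/p$. We also do not know whether $e_1>2$ holds for every equivalent norm on a superreflexive space.

## APPENDIX

**Proof of Lemma 5.2.** For $n\ge2$, define the *separation* of a sequence $w_1,\dots,w_n$ as

$$\min_{1\le i<n}\ \operatorname{dist}\big(\operatorname{conv}\{w_1,\dots,w_i\},\ \operatorname{conv}\{w_{i+1},\dots,w_n\}\big).$$

Let $c_n\le2$ be the supremum of the separations of sequences of length $n$ in the unit ball. The numbers $c_n$ are nonincreasing. James's theorem [10] states that their limit $c$ is positive when $X$ is not superreflexive. We combine it with a rescaling argument in the manner of [9].

Put $\theta'=(1+\theta)/2$. Choose $c'\in(\theta'c,\,c)$, and then $n_0\ge 2$ with $c_{n_0}<c'/\theta'$. Call a sequence *good* if it lies in the unit ball and has separation at least $c'$. Good sequences of every length exist, and their consecutive blocks of length at least $2$ are good.

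By a volume comparison, there is an integer $Z=Z(d,\theta)$ such that the ball of radius $2$ in any normed space of dimension at most $d$ is covered by $Z$ balls of radius $\theta'-\theta$.

*Claim.* Cut a good sequence into $n_0Z$ consecutive blocks, and let $\dim E\le d$. Then the convex hull of some block lies at distance at least $\theta$ from $E$.

Suppose not. Then the hull of each block $i$ contains a point $u_i$ with $\|u_i-e_i\|<\theta$ for some $e_i\in E$. Since $\|e_i\|\le2$, some $n_0$ of the points $e_i$ lie within $\theta'-\theta$ of a single point $e$. The corresponding vectors $(u_i-e)/\theta'$ lie in the unit ball. Taken in order, they have separation at least $c'/\theta'>c_{n_0}$. This contradiction proves the claim.

Now start with a good sequence of length $2(n_0Z)^M$. On receiving $E_j$, cut the current sequence into $n_0Z$ equal blocks and keep a block given by the claim. The Hahn–Banach theorem in $X/E_j$ provides a functional $f_j$ of norm one which vanishes on $E_j$ and is at least $\theta$ on that block. Let $v_j$ be any member of the block. All later vectors $v_i$ belong to the same block, so $f_j(v_i)\ge\theta$ for $i\ge j$. ∎
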